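\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\sgn{\operatorname{sgn}}
\def\pen{\mathcal P_K}
\def\hb{\widehat\beta}
\def\hA{\widehat A}

\begin{document}
\title{\bf The Exact Selection Threshold under Linear Sparsity with the TWIN Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the signal strength needed to select the correct linear model when the design is Gaussian, $n/p\to\delta$, and the coefficients are drawn from any discrete-continuous mixture. The threshold for the smallest nonzero coefficient is $2\sqrt{2\log p/(1-d/\delta)}$, where $d$ is the mass of the continuous part. The number of nonzero coefficients may exceed the sample size. Below the threshold every selector fails with probability tending to one. Above it, a TWIN penalty with finitely many free valleys succeeds, while for sufficiently sparse signals of the same strength every nondecreasing separable penalty fails. We also give a tuning-free selector that attains the threshold and controls false discoveries in finite samples. It runs in polynomial time throughout the Donoho--Tanner region.
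\end{abstract}

\noindent Keywords: Variable selection; Linear sparsity; Nonconvex penalty; Information dimension; Sharp threshold.

\section{Introduction}

When a fixed fraction of the predictors is relevant, fitting their coefficients can use up a fixed fraction of the data. This paper finds how much of that cost a variable selection method must pay. We work with the linear model
\begin{equation}\label{model}
y=X\beta+z,
\end{equation}
where $X=(x_1,\dots,x_p)\in\R^{n\times p}$ has independent $N(0,1/n)$ entries, $z\sim N(0,I_n)$, and $X,\beta,z$ are independent. The noise level is known and scaled to one. Write $A^o=\{j:\beta_j\ne0\}$, $k=|A^o|$ and $L=\sqrt{2\log p}$. Linear sparsity means that $n/p\to\delta\in(0,\infty)$ and $k/p\to\epsilon\in(0,1)$.

Dai and Huling (2018) introduced the non-monotone TWIN penalties for this regime. Their main result, Theorem 3.6, gives selection consistency for $p>n$ when $\epsilon/\delta\le0.12$ and the nonzero coefficients exceed a large multiple of $L$. The order $L$ is known to be right (Wainwright, 2009; Aeron et al., 2010; Ndaoud and Tsybakov, 2020). Sharp constants are known for the sequence model (Butucea et al., 2018), in sublinear sparsity regimes (Scarlett and Cevher, 2017; Roy et al., 2022), and for binary coefficients with a square design (see Papailiopoulos, 2026). For general coefficient laws under linear sparsity, the results we know of concern average errors (Reeves and Gastpar, 2012; Wu and Verd\'u, 2012; Reeves and Pfister, 2019). These do not locate the threshold for exact selection, which depends on events of probability about $1/p$.

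The paper makes three contributions.
\begin{enumerate}
\item For every discrete-continuous coefficient law, we find the threshold for exact selection and the optimal exponent of the expected number of errors. Both are governed by the continuous mass $d\le\epsilon$. They are attained by TWIN with free valleys, even when $k>n$.
\item For the original TWIN-b penalty, we replace $\epsilon/\delta\le0.12$ by $\epsilon/\delta<1$ and reduce the signal strength to the optimal one. We show that no nondecreasing separable penalty has this guarantee.
\item We attain the threshold with no knowledge of the coefficient law, with finite-sample error control, and in polynomial time on an explicit region.
\end{enumerate}

Section 2 defines the estimators. Sections 3 and 4 state their selection and estimation properties, and Section 5 discusses what remains open. All proofs are in the Supplementary Material at the end.

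\section{Methodology}

\subsection{The TWIN penalty with valleys}

The TWIN-b penalty in Example 2.2 of Dai and Huling (2018) can be written as
\begin{equation}\label{twin}
P(t)=\begin{cases}
\lambda t-\lambda t^2/(2\tau),&0\le t\le(\tau+\ell)/2,\\
\mu+\lambda(\ell-t)_+^2/(2\tau),&t\ge(\tau+\ell)/2,
\end{cases}
\end{equation}
where $0<\mu<\lambda\tau/2$ and $\ell=\tau+(2\tau^2-4\mu\tau/\lambda)^{1/2}$. It peaks at $\tau$ and descends to a plateau of height $\mu$, which starts at $\ell$. We treat $(\lambda,\ell,\mu)$ as the free parameters and take
\begin{equation}\label{tuning}
\ell=a_0L,\qquad \lambda/L\to\infty,\qquad a_0>0\text{ and }\mu>0\text{ fixed}.
\end{equation}
Thus $\tau$ is of order $L$, the mountains are high, and the plateau is low.

For an integer $K\ge0$, let $\mathcal V_K$ consist of the sets $V\subset\{v:|v|\ge\ell\}$ of at most $K$ points, any two of which are at least $\sqrt L$ apart. We call these points \emph{valleys}. A coefficient in a valley is not penalized, and the valleys are fitted to the data:
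\begin{equation}\label{obj}
\pen(b)=\min_{V\in\mathcal V_K}\sum_{j:\,b_j\notin V}P(|b_j|),\qquad
F(b)=\tfrac12\|y-Xb\|^2+\pen(b).
\end{equation}
We write $\hb$ for any global minimizer of $F$. The case $K=0$ is the original TWIN-b estimator. A barrier against small coefficients is also the idea of the reciprocal Lasso (Song and Liang, 2015), and rewarding equal coefficients is the idea of homogeneity pursuit (Ke et al., 2015).

\subsection{Heuristics}

The following account is only motivation. Coefficients that share a value cost one degree of freedom in total, once we know which they are. Each coefficient from a continuous law costs a full degree of freedom. If there are $dp$ of the latter, then $\beta_j$ is effectively observed with variance $(1-d/\delta)^{-1}$. The largest noise among the null variables and the largest among the active ones are each about $L$ standard deviations. This suggests the threshold $2L(1-d/\delta)^{-1/2}$.

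The difficulty is that the shared values cannot be assigned exactly. An atom may lie inside the continuous part or close to another atom, so many coordinates are misassigned even when the support is correct. The proof must show that these mistakes do not disturb the decision at any coordinate.

\subsection{Removing the tuning parameters}\label{sec:rules}

A \emph{residual rule} $R$ assigns to each $j$ a vector $R_j\in\R^n$ that is a measurable function of $(y,X_{-j})$, where $X_{-j}$ omits column $j$. For a fixed family $\mathcal R$ of $N$ rules and a level $\alpha\in(0,1)$, put
\begin{equation}\label{sel}
\hA_{\mathcal R}=\Big\{j:\ \max_{R\in\mathcal R}\frac{\sqrt n\,|x_j'R_j|}{\|R_j\|}>\Phi^{-1}\Big(1-\frac{\alpha}{2pN}\Big)\Big\},
\end{equation}
with $0/0=0$. For one rule, this is the distilled conditional randomization test of Liu et al.\ (2022) with a Bonferroni correction. We use two families, each of size $p^{o(1)}$.

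The family $\mathcal R_1$ is indexed by integers $1\le K,\mu\le L$. Here $R_j$ is the residual from minimizing \eqref{obj} subject to $b_j=0$, with $\ell=L$ and $\lambda=L^2$.

The family $\mathcal R_2$ is indexed by an integer $1\le\Delta\le L$ and a set $V$ of at most $\sqrt L$ points of $L^{-1}\mathbb Z\cap[-L^2,L^2]$. The vector $R_j$ is computed in three steps.
\begin{enumerate}
\item Let $\widetilde b$ minimize $\|b\|_1$ subject to $b_j=0$ and $\|y-Xb\|\le2\sqrt n$. Any feasible point within $1$ of the optimal value will do. If there is no feasible point, put $\widetilde b=0$.
\item Let $T$ be the set of $i$ for which $\widetilde b_i$ is farther than $\Delta$ from $V\cup\{0\}$. Obtain $b^0$ from $\widetilde b$ by rounding each coordinate outside $T$ to a nearest point of $V\cup\{0\}$.
\item Regress $y-Xb^0$ on $X_T$. Add $\lfloor p/\Delta\rfloor$ further columns of $X_{-j}$, or all that remain if fewer, each time choosing the one that most reduces the residual sum of squares. Return the final residual.
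\end{enumerate}
Computing $\hA_{\mathcal R_2}$ takes $p$ convex programs and polynomially many least squares fits.

\section{Selection properties}

\subsection{Working assumptions and linear sparsity}

Like Dai and Huling (2018), we take independent and identically distributed coefficients. Since exact selection needs signals of order $L$, we make the scale explicit:
\[
\beta_j=L\theta_j,\qquad \theta_j\overset{\rm iid}{\sim}\Pi,\qquad \Pi(\{0\})=1-\epsilon\in(0,1).
\]
The fixed law $\Pi$ is a mixture of a discrete law and an absolutely continuous law, the latter with weight $d\in[0,\epsilon]$. There may be infinitely many atoms, and the density is arbitrary. No moments are assumed unless stated. Under a mild tail condition $d$ is the R\'enyi information dimension of $\Pi$. Define
\[
a=\sup\{t\ge0:\P(0<|\theta_1|<t)=0\},\qquad \kappa=(1-d/\delta)_+ .
\]
Thus $aL$ is the minimum signal strength.

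\subsection{Lower bound for all selectors}

\begin{theorem}\label{thm:lower}
Every selector $\hA=\hA(y,X)$, even one that knows $\Pi$, satisfies
\[
\E|\hA\triangle A^o|\ge p^{\,1-\kappa a^2/4-o(1)}.
\]
If $\kappa a^2<4$, then also $\P\{\hA=A^o\}\to0$.
\end{theorem}

The bound holds for each individual $\Pi$, and not only for a least favorable one.

\subsection{Selection consistency for high-dimensional regression}

Let $H$ be the number of $j$ such that $\sgn\hb_j\ne\sgn\beta_j$ for some global minimizer $\hb$. Our main result matches Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:main}
Suppose that $d<\delta$. Use the tuning \eqref{tuning} with $0<a_0<a$, and let $\vartheta>0$. There is $\mu_0$ such that, for every fixed $\mu\ge\mu_0$ and every fixed $K\ge K_0(\mu)$,
\[
\P\{H>0\}\le\E H\le p^{\,1-\kappa a_0^2/4+\vartheta}
\]
for all large $p$. If $\Pi$ has finitely many nonzero atoms, $K_0$ can be taken to be their number.
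\end{theorem}

Letting $a_0\uparrow a$ and $\vartheta\downarrow0$ gives the following.

\begin{corollary}\label{cor:threshold}
Consistent selection is possible if $a^2(1-d/\delta)>4$, and every selector fails with probability tending to one if $a^2(1-d/\delta)<4$. In all cases
\[
\inf_{\hA}\E|\hA\triangle A^o|=p^{\,1-\kappa a^2/4+o(1)}.
\]
\end{corollary}

For example, let $\delta=1/2$, and let $\Pi$ put mass $0.1$ at zero, mass $0.8$ at $a$, and mass $0.1$ uniformly on $[a,2a]$. There are $1.8$ active variables per observation, and the threshold is $a=\sqrt5$. For any discrete $\Pi$ and any $\delta>0$ the threshold is $a=2$, as for an orthogonal design. Wu and Verd\'u (2012) showed that $\delta=d$ is the boundary for estimation with bounded noise sensitivity. Corollary \ref{cor:threshold} gives the exact cost of selection at every $\delta$ above that boundary.

Without valleys the same proof gives a result that is uniform over deterministic coefficients.

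\begin{theorem}\label{thm:plain}
Let $\rho=\epsilon/\delta<1$ and $a>a_0>2(1-\rho)^{-1/2}$. Use $K=0$ and the tuning \eqref{tuning} with $\mu$ sufficiently large. Then $\P\{H=0\}\to1$, uniformly over deterministic $\beta$ with $k\le\epsilon p$ and $\min_{j\in A^o}|\beta_j|\ge aL$. If moreover $a>a_0+(1-\rho)^{-1/2}$, then with probability tending to one $\hb$ equals the least squares estimator on $A^o$.
\end{theorem}

By Theorem \ref{thm:lower} with $d=\epsilon$, neither the range $\rho<1$ nor the constant $2(1-\rho)^{-1/2}$ can be improved. In comparison, Theorem 3.6 of Dai and Huling (2018) assumes $\rho\le0.12$. Its plateau starts beyond $\tau$, so with vanishing slack its conditions require
\[
a\ge\sqrt{1-\rho}\,\big\{1-\sqrt{(1+\rho)/2}\big\}^{-2}+(1-\sqrt\rho)^{-1}.
\]
At $\rho=0.12$ this exceeds $16$. Theorem \ref{thm:plain} needs $a\ge2.14$ for selection and $a\ge3.2$ for the oracle property. Their theorem concerns a local solution for a general TWIN-b penalty, whereas ours concerns all global minimizers for \eqref{twin} with a different tuning.

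\subsection{The need for a non-monotone penalty}

Dai and Huling (2018) argue heuristically that TWIN selects better than the Lasso, SCAD and MCP. The next result proves a separation from all nondecreasing separable penalties, including the $\ell_0$ penalty.

\begin{theorem}\label{thm:mono}
Suppose that $\rho=\epsilon/\delta<1$, $\epsilon<1/2$, $a>1$, and
\begin{equation}\label{monocond}
4\,\E[\theta_1^2\mid\theta_1\ne0]<\rho(1-\rho)\{\Phi^{-1}(1-\epsilon/2)\}^2 .
\end{equation}
Let $P_p:[0,\infty)\to[0,\infty)$ be any deterministic sequence of nondecreasing lower semicontinuous functions with $P_p(0)=0$. The probability that $\frac12\|y-Xb\|^2+\sum_jP_p(|b_j|)$ has a global minimizer, and that all its global minimizers have support $A^o$, tends to zero.
\end{theorem}

Fix $\rho$ and a square integrable law for the nonzero $\theta_j$, with $a$ as large as desired. Then \eqref{monocond} holds for all small $\epsilon$. So the signal strength needed by a nondecreasing penalty exceeds that needed by TWIN by a factor that is unbounded as $\epsilon\downarrow0$.

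\subsection{Error control, adaptation and computation}

With $g\sim N(0,1)$, the Donoho--Tanner curve for noiseless $\ell_1$ recovery is
\[
\delta_{\rm DT}(\epsilon)=\inf_{t\ge0}\{\epsilon(1+t^2)+(1-\epsilon)\E(|g|-t)_+^2\}<1 .
\]

\begin{theorem}\label{thm:free}
(a) For all $n$, $p$, deterministic $\beta$ and families $\mathcal R$, the selector \eqref{sel} satisfies
\[
{\rm FDR}\le{\rm FWER}=\P\{\hA_{\mathcal R}\not\subset A^o\}\le\alpha(1-k/p).
\]
(b) Suppose that $\E|\theta_1|^3<\infty$, $\kappa a^2>4$ and $\log(1/\alpha)=o(\log p)$. Then $\P\{A^o\subset\hA_{\mathcal R_1}\}\to1$. If also $\delta>\delta_{\rm DT}(\epsilon)$, then $\P\{A^o\subset\hA_{\mathcal R_2}\}\to1$.
\end{theorem}

With $\alpha=1/\log p$, a single selector therefore attains the threshold of every such $\Pi$. A polynomial-time selector does so whenever $\delta>\delta_{\rm DT}(\epsilon)$, and in particular for all $\delta\ge1$. Part (a) is the usual validity of conditional randomization, and the new content is part (b). The closest result is that of Papailiopoulos (2026), which after a shift corresponds to a two-point law with $n=p$. In that case his result is finer, since it includes the boundary.

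\section{Estimation properties}

\begin{theorem}\label{thm:est}
In Theorem \ref{thm:main}, $\mu_0$ and $K_0$ can be chosen so that, with probability tending to one, every global minimizer also satisfies
\[
\Big|\frac{\|\hb-\beta\|^2}{p}-\frac{d}{1-d/\delta}\Big|\le\vartheta .
\]
\end{theorem}

This holds for every $a>0$, and hence also below the selection threshold. The constant agrees with the small-noise limit that Wu and Verd\'u (2012) derive from the replica formula for the Bayes risk. The upper bounds of Dai and Huling (2018) are of the larger order $k\log p$, although they assume no minimum signal strength.

\section{Discussion}

Under linear sparsity, the cost of exact selection is set by the continuous mass of the coefficient law. TWIN pays exactly this cost once its penalty is allowed to vanish at finitely many fitted values.

Some cases remain open. We do not decide consistency at $\kappa a^2=4$, and we do not treat correlated designs. If $\Pi$ has a singular continuous part, our upper bounds hold with $d$ equal to the non-atomic mass and our lower bound holds with $d$ equal to the absolutely continuous mass, which leaves a gap. We give no efficient algorithm for minimizing \eqref{obj}, or for selection when $d<\delta\le\delta_{\rm DT}(\epsilon)$. Apart from Theorem \ref{thm:free}(a), the results are asymptotic.

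\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Conventions and Gaussian lemmas}

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(p^{-C})$ for every $C$.

In Sections A and B the sequence $\beta$ is deterministic unless stated otherwise. Fix $K$, $a>a_0$, $m\ge0$ and $0\le s\le\bar s<\delta$. Call $\beta$ \emph{regular} if:
\begin{enumerate}
\item[(i)] its nonzero entries have absolute value at least $aL$;
\item[(ii)] for some $V^*\in\mathcal V_K$, the set $S=\{j:\beta_j\notin V^*\cup\{0\}\}$ satisfies $|S|/p\to s$;
\item[(iii)] uniformly over unions $I$ of $K$ intervals of length $\sqrt L$, we have $\#\{j\in S:\beta_j\in I\}\le mp+o(p)$.
\end{enumerate}
Assume that $\beta$ is regular, and put $\kappa_s=1-s/\delta$. Let $Q$ and $Q_j$ project onto the orthogonal complements of the column spaces of $X_S$ and $X_{S\setminus\{j\}}$. Put $X_S^+=(X_S'X_S)^{-1}X_S'$. Define $\beta^o$ by $\beta^o_S=\beta_S+X_S^+z$ and $\beta^o_{S^c}=\beta_{S^c}$, so that $y-X\beta^o=Qz$.

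Standard bounds for chi-square variables and Gaussian singular values give, w.o.p.\ and uniformly in $j$,
\begin{equation}\label{std}
\begin{gathered}
\|X\|+\|X_S^+\|=O(1),\qquad \|x_j\|^2=1+o(1),\qquad \|z\|^2=n+o(n),\\
\|Qz\|^2=\kappa_sn+o(n),\quad \|Q_jx_j\|^2=\kappa_s+o(1),\quad \|Qz-Q_jz\|=o(\sqrt n).
\end{gathered}
\end{equation}

The first lemma is Gaussian conditioning. For related uses with leave-out residuals, see Wang and Janson (2022) and arXiv:2612.41785.

\begin{lemma}\label{lem:cond}
Fix $j$ and $t\in\R$. Let $u=z+tx_j$, and let $v\in\R^n$ be a measurable function of $(X_{-j},u)$. Then
\[
x_j'v=\frac{t\,u'v}{n+t^2}+\frac{\|v\|}{\sqrt{n+t^2}}\,Z,
\]
where $Z=0$ if $v=0$, and otherwise $Z$ is standard normal given $(X_{-j},u)$.
\end{lemma}

\begin{proof}
Given $(X_{-j},u)$, the law of $x_j$ is $N(tu/(n+t^2),\,I_n/(n+t^2))$.
\end{proof}

The second lemma is a union bound of the kind used by Wu and Verd\'u (2012).

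\begin{lemma}\label{lem:sing}
Consider at most $e^{C_1p}$ deterministic subspaces of $\R^p$, each of dimension at most $(1-c_1)n$, where $c_1>0$. There is $c_0=c_0(C_1,c_1,\delta)>0$ such that w.o.p.\ $\|Xh\|\ge c_0\|h\|$ on all of them.
\end{lemma}

\begin{proof}
W.o.p.\ $\|X\|\le C=C(\delta)$. Take a $c_0$-net of the unit sphere of each subspace, with at most $(3/c_0)^{(1-c_1)n}$ points. If the conclusion fails, some net point has $\|Xh\|\le(1+C)c_0$. For a fixed unit vector, $\P\{\|Xh\|\le r\}\le(\sqrt e\,r)^n$. The union bound is at most $e^{C_1p}\{3\sqrt e(1+C)c_0^{c_1}\}^n$, which is below $e^{-n}$ for small $c_0$.
\end{proof}

For $E\subset\{1,\dots,p\}$, let $W_E$ be spanned by the coordinate vectors indexed by $S\cup E$ and the indicator vectors of the sets $\{j:\beta_j=v\}$, $v\in V^*$. Put $\omega(\gamma)=9\gamma\log(e/\gamma)$.

\begin{lemma}\label{lem:res}
Fix $\gamma\in(0,1)$. W.o.p., for all $|E|\le\gamma p$, $h\in W_E$ and $\zeta\ge0$,
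\[
\|z-Xh\|^2\le\|Qz\|^2+\zeta p\quad\Longrightarrow\quad\|z-Xh-Qz\|\le2\sqrt{(\omega(\gamma)+\zeta)p}.
\]
\end{lemma}

\begin{proof}
Let $Q_E$ project onto $(XW_E)^\perp$. Then $Q-Q_E$ is a projection of rank at most $\gamma p+K$, independent of $z$. There are at most $(e/\gamma)^{\gamma p}$ sets $E$. The bound $\P\{\chi_r^2>2r+3x\}\le e^{-x}$ with $x=2\gamma p\log(e/\gamma)$ shows that, w.o.p.\ for all $E$,
\[
\|Qz\|^2-\|Q_Ez\|^2=\|Qz-Q_Ez\|^2\le\omega(\gamma)p .
\]
By Pythagoras, $\|z-Xh-Q_Ez\|^2=\|z-Xh\|^2-\|Q_Ez\|^2\le(\omega(\gamma)+\zeta)p$. The triangle inequality finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:plain} and \ref{thm:est}}

Put $w_j=y-\beta_jx_j$, and define
\[
G_j(w)=\min_{b:\,b_j=0}\{\tfrac12\|w-Xb\|^2+\pen(b)\}.
\]
This minimum and that of $F$ are attained. Indeed, fix the order and signs of the valleys, and assign each coordinate to a valley or to a signed quadratic piece of $P$. Each of the finitely many resulting problems minimizes a quadratic that is bounded below on a polyhedron. Such a minimum is attained by the Frank--Wolfe theorem.

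W.o.p.\ $\max_i\|x_i\|^2<\lambda/\tau$. With $V$ fixed, the objective is then strictly concave in $b_i$ wherever $0<|b_i|<(\tau+\ell)/2$. So every minimizer $b$ of any of these problems satisfies
\begin{equation}\label{clean}
b_i\ne0\quad\Longrightarrow\quad |b_i|\ge(\tau+\ell)/2\ \text{ and }\ P(|b_i|)\ge\mu .
\end{equation}

We say that a statement holds \emph{for good tuning} if it holds whenever $\mu\ge\mu_0$ and $\mu m\le\zeta$. The constants $\mu_0,\zeta>0$ may depend on $\delta$, $\bar s$, $a_0$ and the accuracy in the statement, but not on $K$.

\begin{lemma}\label{lem:near}
For every $\eta\in(0,1)$ there is $\eta_1=\eta_1(\eta,\delta,\bar s)\in(0,\eta/4)$ such that, for good tuning, the following hold w.o.p.
\begin{enumerate}
\item[(a)] Every $\hb$ satisfies $\|\hb-\beta^o\|\le\eta\sqrt n$ and $\|\hb-\beta\|_\infty\le2\eta\sqrt n$.
\item[(b)] For all $j$ and $|t|\le\eta_1\sqrt n$, every minimizer $b$ in $G_j(w_j+tx_j)$ satisfies $\|w_j+tx_j-Xb-Qz\|\le\eta\sqrt n$.
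\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: near-minimizers.} Let $\zeta\le1$. Take any $b\in\R^p$ and $V\in\mathcal V_K$, put $T=\{i:b_i\notin V\cup\{0\}\}$, and suppose that
\begin{equation}\label{near}
\tfrac12\|y-Xb\|^2+\mu|T|\le\tfrac12\|Qz\|^2+\mu|S|+\zeta p .
\end{equation}
Then $|T|\le|S|+(\delta+1)p/\mu$ and $\|X(b-\beta)\|^2=O(p)$. Label each coordinate of $b$ as zero, free, or in one of $K$ valleys. This places $b-\beta$ in one of $(K+2)^p$ deterministic subspaces, of dimension at most $|T|+K+1$. For large $\mu_0$, Lemma \ref{lem:sing} applies and gives $\|b-\beta\|^2=O(p)$. The constant may depend on $K$ and $\mu$, but it follows in any case that
\[
D=\{i:|b_i-\beta_i|\ge\sqrt L/2\}\quad\text{has size }O(p/L)=o(p).
\]

If $i\in S\setminus(T\cup D)$, then $b_i\ne0$ by (i), so $\beta_i$ is within $\sqrt L/2$ of $V$. By (iii), $|S\setminus T|\le mp+o(p)$. Since $|T\setminus S|=|T|-|S|+|S\setminus T|$ and $m\le1/\mu$, the set $E=(T\setminus S)\cup D$ has size at most $\gamma p$, where $\gamma=(\delta+3)/\mu_0$.

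For $i\notin S\cup E$, the value $b_i$ is the unique point of $V\cup\{0\}$ at distance less than $\sqrt L/2$ from $\beta_i$. It is therefore determined by $\beta_i$, and it is zero if $\beta_i=0$. Hence $b-\beta\in W_E$. Moreover, \eqref{near} gives
\[
\|y-Xb\|^2\le\|Qz\|^2+2\mu|S\setminus T|+2\zeta p\le\|Qz\|^2+5\zeta p .
\]
By Lemma \ref{lem:res},
\[
\|X(b-\beta^o)\|=\|y-Xb-Qz\|\le2\sqrt{(\omega(\gamma)+5\zeta)p}.
\]
Now apply Lemma \ref{lem:sing} to the spaces $W_E$ with $|E|\le\gamma p$. There are at most $2^p$ of them, and for large $\mu_0$ their dimensions are at most $(\bar s+\delta)p/2$. Thus $\|b-\beta^o\|\le C(\delta,\bar s)\|X(b-\beta^o)\|$. We can therefore choose $\mu_0$ and $\zeta$, independently of $K$, so that w.o.p.\ \eqref{near} implies
\begin{equation}\label{close}
\|b-\beta^o\|\le\eta\sqrt n,\qquad\|y-Xb-Qz\|\le\eta\sqrt n .
\end{equation}

\emph{Step 2: a comparison vector.} Let $b^*$ be the projection of $\beta^o$ onto the cube $\{b:\|b-\beta\|_\infty\le(a-a_0)L\}$. Condition on $X$ with $\|X_S^+\|=O(1)$. Then $\|b^*-\beta^o\|$ is an $O(1)$-Lipschitz function of $z$. Its second moment is $o(p)$, because the coordinates of $\beta^o-\beta$ are centered Gaussian with bounded variances. By Gaussian concentration, $\|b^*-\beta^o\|=o(\sqrt n)$ w.o.p. In particular $\|\beta^o-\beta\|_\infty=o(\sqrt n)$.

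The nonzero entries of $b^*$ have absolute value at least $\ell$. Using the valleys $V^*$, we get
\[
\pen(b^*)\le\mu|S|,\qquad \|y-Xb^*\|\le\|Qz\|+o(\sqrt n).
\]
By \eqref{clean}, every $\hb$ with its optimal valleys satisfies \eqref{near}. This proves (a).

For (b), compare with $b^*$ after setting its $j$th entry to zero. The residual is $y-Xb^*+(b_j^*-\beta_j+t)x_j$, of norm at most $\|Qz\|+2\eta_1\sqrt n+o(\sqrt n)$. For $\eta_1$ small in terms of $\zeta$ and $\delta$, this gives
\[
G_j(w_j+tx_j)\le\tfrac12\|Qz\|^2+\mu|S|+\zeta p/2 .
\]
Given a minimizer $b$, let $\bar b$ be $b$ with $j$th entry $\beta_j-t$. Then $y-X\bar b=w_j+tx_j-Xb$, and $T$ gains at most one element. By \eqref{clean}, $\bar b$ satisfies \eqref{near}, and \eqref{close} gives (b).
\end{proof}

The next result converts this bound on average error into a tail bound for each coordinate.

\begin{proposition}\label{prop}
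For every $\vartheta>0$ and good tuning, $\E H\le p^{1-\kappa_sa_0^2/4+\vartheta}$ for all large $p$.
\end{proposition}

\begin{proof}
Fix $0<\eta<(1-\bar s/\delta)/10$, and take $\eta_1$ from Lemma \ref{lem:near}. Applying that lemma again with accuracy $\eta_1/2$, we may also assume that $\|\hb-\beta\|_\infty\le\eta_1\sqrt n$.

\emph{Step 1: the profile is nearly quadratic.} The function $\|w\|^2/2-G_j(w)$ is finite and convex. So $G_j$ is locally Lipschitz and differentiable almost everywhere. Where it is differentiable, $\nabla G_j(w)=w-Xb$ for every minimizer $b$. Elsewhere set $\nabla G_j=0$.

Put $\Psi_j(t)=G_j(w_j+tx_j)$. Given $X$, the vector $w_j+tx_j$ has a density. By Fubini's theorem, almost surely $G_j$ is differentiable at $w_j+tx_j$ for almost every $t$. For these $t$,
\begin{gather*}
\Psi_j'(t)=x_j'Q_jz+t\|Q_jx_j\|^2+x_j'v_j(t),\\
v_j(t)=\nabla G_j(w_j+tx_j)-Q_j(z+tx_j).
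\end{gather*}
Since $w_j=X_{-j}\beta_{-j}+z$, the vector $v_j(t)$ is a function of $(X_{-j},z+tx_j)$. Let $Z_j(t)$ be the variable that Lemma \ref{lem:cond} associates with it.

By Lemma \ref{lem:near}(b) and \eqref{std}, w.o.p.\ $\|v_j(t)\|\le2\eta\sqrt n$ and $\|z+tx_j\|\le2\sqrt n$ for all $j$ and almost all $|t|\le\eta_1\sqrt n$. On this event
\[
|x_j'v_j(t)|\le4\eta|t|+2\eta|Z_j(t)|.
\]
Put $M=a_0+2$. For each $j$ and $t$, we have unconditionally $\E(|Z_j(t)|-ML)_+\le p^{-M^2}$. By Markov's inequality,
\[
\sum_j\int_{-\sqrt n}^{\sqrt n}(|Z_j(t)|-ML)_+\,dt\le1
\]
outside an event of probability $O(p^{3/2-M^2})$. Integrate $\Psi_j'$ and use $2ML|t|\le t^2+M^2L^2$. Outside these exceptional events, for all $j$ and $|t|\le\eta_1\sqrt n$,
\begin{equation}\label{profile}
\big|\Psi_j(t)-\Psi_j(0)-t\,x_j'Q_jz-\tfrac12\kappa_st^2\big|\le4\eta t^2+2\eta M^2L^2 .
\end{equation}

\emph{Step 2: a wrong sign forces a large score.} Take $t=\beta_j-\hb_j$. Since $P=\mu$ at every possible valley and $P(|\beta_j|)\le\mu$,
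\[
\Psi_j(t)+P(|\hb_j|)-\mu\le F(\hb)\le\Psi_j(0)+\mu .
\]
With \eqref{profile}, this gives for large $p$
\begin{equation}\label{basic}
P(|\hb_j|)+(\kappa_s/2-4\eta)t^2\le|t|\,|x_j'Q_jz|+3\eta M^2L^2 .
\end{equation}
Suppose that $\sgn\hb_j\ne\sgn\beta_j$. If $\beta_j\ne0$, then $|t|\ge\ell$. If $\beta_j=0$, then $|t|=|\hb_j|\ge(\tau+\ell)/2$ by \eqref{clean}. In both cases $|t|\ge\ell/2$ and
\[
\frac{P(|\hb_j|)}{|t|}\ge\frac{\lambda}{2\tau\ell}(\ell-|t|)_+^2\ge(\ell-|t|)_+-\frac{\tau\ell}{2\lambda}.
\]
The last term is $o(L)$. Dividing \eqref{basic} by $|t|$ yields
\[
|x_j'Q_jz|\ge(\kappa_sa_0/2-C\eta)L,\qquad C=C(a_0).
\]
Given $(X_{-j},z)$, the score $x_j'Q_jz$ is centered normal with variance $\|Q_jz\|^2/n$, which is $\kappa_s+o(1)$ w.o.p. So for small $\eta$,
\[
\E H\le p^{\,1-(\kappa_sa_0/2-C\eta)^2/\kappa_s+o(1)}+O(p^{5/2-M^2}).
\]
The second term is negligible. Taking $\eta$ small enough proves the claim.
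\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V^*$ be $L$ times the set of the $K$ heaviest nonzero atoms of $\Pi$, or of all of them if there are fewer. Then $V^*\in\mathcal V_K$ for large $p$. Let $m_K$ be the mass of the remaining nonzero atoms, so that $m_K\to0$.

Let $\mathcal B_p$ be the set of $\beta$ that satisfy (i) and for which the empirical distribution function of the $\beta_j/L$ is uniformly within $p^{-1/4}$ of that of $\Pi$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the random $\beta$ lies in $\mathcal B_p$ w.o.p. The non-atomic part of $\Pi$ has a uniformly continuous distribution function. Hence every sequence from $\mathcal B_p$ is regular with $s=d+m_K$ and $m=m_K$.

Take $\bar s=(d+\delta)/2$, and take $\mu_0,\zeta$ from Proposition \ref{prop} with accuracy $\vartheta/3$. Given $\mu\ge\mu_0$, choose $K_0$ so that $K\ge K_0$ implies
\[
\mu m_K\le\zeta,\qquad d+m_K\le\bar s,\qquad a_0^2m_K/(4\delta)\le\vartheta/3 .
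\]
The bound of the proposition holds along every sequence from $\mathcal B_p$, and hence uniformly on $\mathcal B_p$. Averaging over $\beta$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
Every sequence in the stated class has a subsequence that is regular with $K=0$, $m=0$, $S=A^o$ and $s\le\bar s=\epsilon$. Since $\kappa_s\ge1-\rho$, Proposition \ref{prop} gives the first claim.

For $j\in S$ we have $\beta_j^o-\beta_j=x_j'Q_jz/\|Q_jx_j\|^2$. So $\|\beta^o-\beta\|_\infty\le(1+o_P(1))L(1-\rho)^{-1/2}$. Under the additional condition, $\min_{j\in S}|\beta_j^o|\ge\ell$ with probability tending to one, and then $\mathcal P_0(\beta^o)=\mu k$. If $H=0$, then $\hb$ has support $S$, and $\mathcal P_0(\hb)\ge\mu k$ by \eqref{clean}. Uniqueness of least squares on $S$ forces $\hb=\beta^o$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
For a regular sequence, \eqref{std} and Chebyshev's inequality give
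\[
\|\beta^o-\beta\|^2=\operatorname{tr}(X_S'X_S)^{-1}+o_P(p)=\sum_{j\in S}\|Q_jx_j\|^{-2}+o_P(p)=\frac{sp}{\kappa_s}+o_P(p).
\]
Use Lemma \ref{lem:near}(a) with small $\eta$, and take $s=d+m_K$ close to $d$ as in the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We first show that the continuous coefficients can absorb a small shift. The vanishing of the Fisher information below is equivalent to the fact that a density has MMSE dimension one (see Wu and Verd\'u, 2012, Theorem 2).

\begin{lemma}\label{lem:flat}
Let $\theta$ have density $f$, let $g\sim N(0,1)$ be independent of it, and fix $c>0$. Let $\phi$ be the density of $\xi=L\theta+cg$, and let $\xi_i$ be independent copies of $\xi$. There is $\iota_p\to0$ such that every finite vector $v$ with $\|v\|_\infty\le1$ satisfies
\[
\E\Big(\sum_i\log\frac{\phi(\xi_i-v_i)}{\phi(\xi_i)}\Big)_-\le1+\iota_p\|v\|^2 .
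\]
\end{lemma}

\begin{proof}
The score $\psi=\phi'/\phi$ satisfies $\psi(\xi)=-\E[g\mid\xi]/c$. So it has mean zero and fourth moment at most $3/c^4$. Let $\varphi_c$ be the $N(0,c^2)$ density. Since $\int\varphi_c'=0$ and translation is continuous in $L^1$,
\[
\E|\psi(\xi)|=\|\phi'\|_1\le\int|\varphi_c'(u)|\,\|f(\cdot-u/L)-f\|_1\,du\to0 .
\]
By H\"older's inequality, $I=\E\psi(\xi)^2\to0$.

By data processing, the $\chi^2$ divergence of $\phi(\cdot+u)$ from $\phi$ is at most $e^{u^2/c^2}-1$. Hence, for $|u|\le1$,
\[
|\E\psi(\xi-u)|=\Big|\E\,\psi(\xi)\Big\{\frac{\phi(\xi+u)}{\phi(\xi)}-1\Big\}\Big|\le C\sqrt I\,|u|.
\]
Integrating in $u$ shows that the sum $Y$ in the lemma has $\E Y\ge-C\sqrt I\|v\|^2$. Finally, $\E Y_+\le\E e^Y=1$.
\end{proof}

\emph{Step 1: an easier experiment.} Choose $0\le d'\le d$ with $d'<\delta$, and put $\kappa'=1-d'/\delta$. We can take $\kappa'$ arbitrarily close to $\kappa$. Choose $0<a_1<a_2$ with $\P\{a_1\le|\theta_1|\le a_2\}>0$. We can take $a_2$ arbitrarily close to $a$.

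Fix a set $J$ of $\lceil p/\log p\rceil$ indices. For $j\in J$ write $\beta_j=\chi_jt_j$, where $\chi_j$ is Bernoulli$(\epsilon)$ and, independently, $t_j/L$ has the law of $\theta_1$ given $\theta_1\ne0$. Write $\Pi$ as a mixture in which a density $f$ has weight $d'$. Let $S$ now be the set of indices outside $J$ drawn from this component. If $d'=0$, all terms indexed by $S$ are absent.

Reveal $X$, $S$, $(t_j)_{j\in J}$ and the coefficients outside $S\cup J$. What remains is $\widetilde y=X_J\beta_J+X_S\beta_S+z$. For small $c>0$, the event
\[
\Omega=\big\{\,||S|/p-d'|\le2/\log p,\ \text{ all singular values of $X_S$ lie in }[c,1/c]\,\big\}
\]
has probability tending to one. We work on $\Omega$, and define $Q$ and $X_S^+$ as before.

Given $(X,S)$, the vector $X_S^+z$ is independent of $Qz$ and has covariance at least $c^2I$. So we may write $X_S^+z=cg+g'$, with $g$ standard normal and $g'$ an independent Gaussian vector. Reveal $g'$ as well. The data are then equivalent to
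\[
Q\widetilde y=QX_J\beta_J+Qz\qquad\text{and}\qquad X_S^+X_J\beta_J+\xi ,
\]
where $\xi=\beta_S+cg$ has independent entries with density $\phi$ and is independent of $Qz$.

If $\chi_j=0$, let $\Lambda_j$ be the posterior odds of the vector obtained by switching $\chi_j$ to one against the true vector $\chi$. Then
\begin{equation}\label{odds}
\log\Lambda_j=\log\frac{\epsilon}{1-\epsilon}+t_jx_j'Qz-\frac{t_j^2}{2}\|Qx_j\|^2+Y_j,
\end{equation}
where $Y_j$ is the sum in Lemma \ref{lem:flat} with $v=t_jX_S^+x_j$.

Let $\mathcal F$ be generated by $(S,X_S,\chi,(t_j)_{j\in J},QX_J,Qz)$, and put
\[
J_0=\{j\in J:\chi_j=0,\ a_1L\le|t_j|\le a_2L\}.
\]
Given $\mathcal F$, the vector $v$ is $N(0,t_j^2(X_S'X_S)^{-1}/n)$ and is independent of $\xi$. For $j\in J_0$, it has $\E[\|v\|^2\mid\mathcal F]=O(L^2)$, and $\|v\|_\infty\le1$ with conditional probability tending to one. By Lemma \ref{lem:flat} and Markov's inequality, for every $\eta>0$,
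\begin{equation}\label{Ysmall}
\P\{Y_j<-\eta L^2\mid\mathcal F\}\to0\quad\text{uniformly on $\Omega$ and over $j\in J_0$.}
\end{equation}
Also, outside an event of probability $O(p^{-C})$ for every $C$, we have on $\Omega$ that $\|Qz\|^2/n$ and all $\|Qx_j\|^2$, $j\in J$, equal $\kappa'+o(1)$.

\emph{Step 2: the expected number of errors.} Fix $j\in J$ and reveal the other entries of $\chi$. The Bayes test for $\chi_j$ errs if $\chi_j=0$ and $\Lambda_j>1$. By the Gaussian tail bound, the $\mathcal F$-measurable event
\[
\Omega\cap\{j\in J_0,\ \sgn(t_j)x_j'Qz\ge(\kappa'a_2/2+\eta)L\}
\]
has probability at least $p^{-(\kappa'a_2/2+\eta)^2/\kappa'-o(1)}$. On it, \eqref{odds} gives $\log\Lambda_j\ge a_1\eta L^2-o(L^2)+Y_j$. By \eqref{Ysmall}, every test for $\chi_j$ has error probability at least $p^{-(\kappa'a_2/2+\eta)^2/\kappa'-o(1)}$.

Any index can be placed in $J$, so this bound holds for all $p$ indices. Sum over them, let $\eta\downarrow0$, and then let $a_2\to a$ and $\kappa'\to\kappa$. This proves the first claim.

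\emph{Step 3: the probability of exact selection.} If $\kappa a^2<4$, arrange that $\kappa'a_2^2<4$. Let $j^*$ maximize $\sgn(t_j)x_j'Qz$ over $J_0$. Given everything except $X_J$, these variables are independent $N(0,\|Qz\|^2/n)$. With probability tending to one, $|J_0|=p^{1-o(1)}$. So the maximum is $(1+o_P(1))\sqrt{\kappa'}L$. Since $j^*$ is $\mathcal F$-measurable, \eqref{odds} and \eqref{Ysmall} give
\[
\log\Lambda_{j^*}\ge a_1\sqrt{\kappa'}\,(1-a_2\sqrt{\kappa'}/2)L^2-o_P(L^2).
\]
Hence the posterior mass of the true vector satisfies $\pi(\chi)\le1/\Lambda_{j^*}\to0$ in probability. For any estimator $\widehat\chi$ and any $\eta>0$,
\[
\P\{\widehat\chi=\chi\}\le\P\{\pi(\chi)>\eta\}+\E[\pi(\widehat\chi)1\{\pi(\widehat\chi)\le\eta\}]\le o(1)+\eta .
\]
Exact selection would recover $\chi$, so the second claim follows. \qed

\section{Proof of Theorem \ref{thm:mono}}

Let $\widetilde\beta$ minimize the objective among vectors supported in $A^o$, chosen measurably as a function of $(A^o,X_{A^o},y)$. On the event in the theorem, $\widetilde\beta$ is a global minimizer with support exactly $A^o$. We derive a contradiction on an event of probability tending to one.

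Put $r=y-X\widetilde\beta$, $\widehat\sigma=\|r\|/\sqrt n$ and $t_0=\sqrt{1-\rho}\,L$. Comparison with least squares gives $\widehat\sigma\ge\sqrt{1-\rho}-o_P(1)$. Given $A^o$, the null columns are independent of $r$. So
\[
M=\max_{j\notin A^o}|x_j'r|=(1+o_P(1))\widehat\sigma L .
\]
Adding a coefficient $\pm t_0$ on the maximizing column cannot reduce the objective. Hence
\begin{equation}\label{height}
P_p(t_0)\ge t_0M-(1+o_P(1))t_0^2/2\ge(1-o_P(1))t_0^2/2 .
\end{equation}

Next move a coefficient $\widetilde\beta_i$, $i\in A^o$, to that column with the favorable sign. The penalty is unchanged, and the fit changes by a vector of squared norm at most $5\widetilde\beta_i^2$. Optimality and $\widetilde\beta_i\ne0$ give
\[
|\widetilde\beta_i|\ge\tfrac25(M-|x_i'r|).
\]
The singular values of $X_{A^o}$ are bounded above and below, so $\|X_{A^o}'r\|^2$ and $\|\widetilde\beta-\beta\|^2$ are $O_P(n\widehat\sigma^2)$. Thus, for all but $o_P(k)$ active indices, both $|x_i'r|$ and $|\widetilde\beta_i-\beta_i|$ are at most $\widehat\sigma\sqrt L$. For these indices $|\widetilde\beta_i|\ge\widehat\sigma L/3$, and therefore
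\[
|\widetilde\beta_i|\ge|\beta_i|/(1+3/\sqrt L)\ge t_0 .
\]
By monotonicity, the objective at $\widetilde\beta$ is at least $(1-o_P(1))kP_p(t_0)$.

We now fit $y$ with null columns only. Put $q=\Phi^{-1}(1-\epsilon/2)$ and $\nu=\E[\theta_1^2\mid\theta_1\ne0]$. The variables $g_j=\sqrt n\,x_j'y/\|y\|$, $j\notin A^o$, are independent standard normal. Since $\epsilon<1/2$, with probability tending to one we can use them to choose a set $B$ of $\lfloor k/2\rfloor$ null indices with $|g_j|\ge q$. Put $b_j=t\sgn(g_j)$ on $B$ and $b_j=0$ elsewhere, where
\[
t=\frac{\sqrt n\,\|y\|}{\sum_{j\in B}|g_j|}\le(1+o_P(1))\frac{2L\sqrt{\nu/\rho}}{q}.
\]
Here we used $\|y\|^2=(1+o_P(1))k\nu L^2$. By \eqref{monocond}, $t^2\le(1-c)t_0^2$ for some $c>0$.

The projection of $Xb$ on $y$ is exactly $y$. The components of the null columns orthogonal to $y$ are independent of the $g_j$. So $\|y-Xb\|^2=(1+o_P(1))t^2k/2$. By \eqref{height} and monotonicity, the objective at $b$ is at most $(1-c/2+o_P(1))kP_p(t_0)$. This is less than the objective at $\widetilde\beta$, a contradiction. \qed

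\section{Proof of Theorem \ref{thm:free}}

If $\beta_j=0$, then $x_j$ is independent of $R_j$. So $\sqrt n\,x_j'R_j/\|R_j\|$ is standard normal when $R_j\ne0$. A union bound proves (a).

For (b), take the $\theta_j$ from one infinite sequence and condition on it. Almost surely its empirical distribution functions converge uniformly, and $\|\beta\|_\infty=o(\sqrt n)$ by the moment assumption. Since $a>2$, the sequence $\beta$ is regular with $a_0=1$, $s=d+m_K$ and $m=m_K$ for every large $K$, as in the proof of Theorem \ref{thm:main}. Fix $\bar s\in(d,\delta)$ with $a^2(1-\bar s/\delta)>4$, and consider only $K$ with $s\le\bar s$.

\emph{Step 1: reduction to one good rule.} It suffices to find, for each $\eta>0$, such a $K$ and a deterministic rule in the family with
\begin{equation}\label{good}
\P\Big\{\max_j\|R_j-Qz\|\le\eta\sqrt n\Big\}\to1 .
\end{equation}
To see this, apply Lemma \ref{lem:cond} with $t=\beta_j$ and $v=R_j$. Here $\|u-z\|=o(\sqrt n)$. By \eqref{std} and \eqref{good}, $u'R_j/(\sqrt n\|R_j\|)=\sqrt{\kappa_s}+O(\eta)$ uniformly in $j$. With probability tending to one, all $p$ variables $Z$ from the lemma are at most $L$ in absolute value. Then every $j\in A^o$ has
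\[
\sqrt n\,|x_j'R_j|/\|R_j\|\ge\{a\sqrt{\kappa_s}-1-O(\eta)\}L .
\]
For small $\eta$ this exceeds the threshold in \eqref{sel}, which is at most $(1+o(1))L$.

For $\mathcal R_1$, statement \eqref{good} is Lemma \ref{lem:near}(b) with $t=\beta_j$, for suitable fixed $\mu$ and $K$. It remains to treat $\mathcal R_2$. Fix $K$, let $V$ consist of grid points within $1/L$ of the points of $V^*$, and let $\Delta$ be a large constant. The bounds below hold simultaneously for all $j$ with probability tending to one.

\emph{Step 2: the pilot.} Let $\mathcal D$ be the cone generated by $\{h:\|\beta+h\|_1\le\|\beta\|_1\}$. We use Gordon's escape theorem with the standard width bound for this cone (Chandrasekaran et al., 2012; Amelunxen et al., 2014). They state that, with probability at least $1-e^{-x^2/2}$,
\[
\inf_{h\in\mathcal D,\,\|h\|=1}\sqrt n\,\|Xh\|\ge\sqrt{n-1}-\sqrt{p\,\delta_{\rm DT}(k/p)}-x .
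\]
Since $\delta>\delta_{\rm DT}(\epsilon)$, we have $\|Xh\|\ge c\|h\|$ on $\mathcal D$ w.o.p.

Let $\beta^{(j)}$ be $\beta$ with its $j$th entry set to zero. It is feasible for the pilot program. Shrinking $\widetilde b$ by at most $1$ in $\ell_1$ norm therefore gives a vector $b'$ with $\|b'\|_1\le\|\beta^{(j)}\|_1$. Then $h=b'-\beta^{(j)}$ has $h_j=0$, lies in $\mathcal D$, and satisfies $\|Xh\|\le4\sqrt n+\|X\|$. It follows that $\|\widetilde b-\beta\|\le C\sqrt n$, with $C=C(\delta,\epsilon)$.

\emph{Step 3: rounding.} Each $i\in T\setminus S$ has $|\widetilde b_i-\beta_i|\ge\Delta/2$, so $|T\setminus S|\le4C^2n/\Delta^2$. Since $\|b^0-\beta\|=O(\sqrt n)$, the set $D=\{i:|b_i^0-\beta_i|>\sqrt L\}$ has size $o(p)$. Put $B=(S\cup T\cup D)\setminus\{j\}$.

If $i\in B\setminus(T\cup D)$, then $\theta_i$ is within $2/\sqrt L$ of the fixed finite set $L^{-1}V^*\cup\{0\}$ but does not belong to it. The $\Pi$-mass of such points tends to zero, so $|B\setminus T|=o(p)$. If $i\notin B\cup\{j\}$, then $|b_i^0-\beta_i|\le1/L$, because distinct points of $V^*\cup\{0\}$ are of order $L$ apart. Hence
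\[
y-Xb^0=X_B(\beta-b^0)_B+z+e,\qquad\|e\|=o(\sqrt n),
\]
where $e$ includes the term $\beta_jx_j$. Since $B\supset S\setminus\{j\}$, the residual sum of squares of model $B$ satisfies ${\rm RSS}(B)\le\|Q_j(z+e)\|^2\le\|Qz\|^2+o(n)$.

\emph{Step 4: forward selection.} We use the usual greedy argument (Natarajan, 1995). Let $T'\supset T$ be the current model and $r$ its residual, and suppose that $\mathcal E=\|r\|^2-{\rm RSS}(B)>0$. Let $Xh$ be the projection of $r$ on the columns in $T'\cup B$, with $h$ supported there. Then $\|Xh\|^2\ge\mathcal E$. For large $\Delta$ we have $|T'\cup B|\le(\bar s+\delta)p/2$, so Lemma \ref{lem:sing} gives $\|h\|\le\|Xh\|/c_0$. Since $r$ is orthogonal to the columns in $T'$,
\[
\|Xh\|^2=r'Xh\le\max_{i\in B\setminus T'}|x_i'r|\;|B\setminus T|^{1/2}\,\|Xh\|/c_0 .
\]
The next step therefore reduces $\mathcal E$ by at least $c_0^2\mathcal E/(2|B\setminus T|)$. Initially $\mathcal E=O(n)$, and $|B\setminus T|=o(p)$. After $\lfloor p/\Delta\rfloor$ steps we obtain $\|R_j\|^2\le\|Qz\|^2+o(n)$.

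Finally, $R_j=z+e-Xh'$ for a vector $h'$ supported on $S\cup E$, where $|E|\le4C^2n/\Delta^2+p/\Delta+o(p)$. For large $\Delta$, Lemma \ref{lem:res} gives \eqref{good}. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aeron, S., Saligrama, V. and Zhao, M. (2010). Information theoretic bounds for compressed sensing. \emph{IEEE Trans. Inform. Theory} 56.
\item Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3.
\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46.
\item Chandrasekaran, V., Recht, B., Parrilo, P. and Willsky, A. (2012). The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12.
\item Dai, X. and Huling, J. (2018). Selection and estimation optimality in high dimensions with the TWIN penalty. arXiv:1806.01936.
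\item Ke, Z., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. \emph{J. Amer. Statist. Assoc.} 110.
\item Liu, M., Katsevich, E., Janson, L. and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. \emph{Biometrika} 109.
\item Natarajan, B. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24.
\item Ndaoud, M. and Tsybakov, A. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory} 66.
\item Papailiopoulos, D. (2026). Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.
\item \emph{Poisson geometry of selective inference in proportional dimensions.} Preprint, arXiv:2612.41785.
\item Reeves, G. and Gastpar, M. (2012). The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing. \emph{IEEE Trans. Inform. Theory} 58.
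\item Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory} 65.
\item Roy, S., Tewari, A. and Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.
\item Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory} 63.
\item Song, Q. and Liang, F. (2015). High-dimensional variable selection with reciprocal $L_1$-regularization. \emph{J. Amer. Statist. Assoc.} 110.
\item Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55.
\item Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. \emph{Biometrika} 109.
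\item Wu, Y. and Verd\'u, S. (2012). Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory} 58.
\end{list}

\end{document}
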